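\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\na{\overline{a}}
\def\nd{\overline{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pa}{pa}

\begin{document}

\title[]{On the Causal Graphs where Partial Adjustment is Guaranteed to Reduce Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the measured covariates do not suffice to remove the confounding between a binary treatment and an outcome. We determine when adjusting for them is nevertheless guaranteed to reduce the bias of a counterfactual mean. The causal graph is arbitrary, and no parametric or monotonicity assumption is made. The guarantee holds if and only if the relevant covariates can be ordered so that each is, given the previous ones, a nondifferential proxy of a binary variable that blocks all the back-door paths. This can be checked in polynomial time. In every other case, adjusting can bias a crude measure that is exactly right. The same criterion characterizes the graphs where an empirically verifiable monotonicity condition places the adjusted risk difference between the crude and the true ones.
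\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tabular}{c|c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (2.4,0) (Y) {$Y$};
\node at (1.2,2) (C) {$C$};
\node at (1.2,.7) (D) {$D$};
\path[->] (A) edge (Y) (C) edge (A) (C) edge (Y) (C) edge (D);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (4.4,0) (Y) {$Y$};
\node at (1.2,2) (C1) {$C_1$};
\node at (3.2,2) (C2) {$C_2$};
\node at (2.2,2.9) (U) {$U$};
\node at (0,2.9) (D1) {$D_1$};
\node at (1.2,.7) (D2) {$D_2$};
\node at (3.2,.7) (D3) {$D_3$};
\path[->] (A) edge (Y) (C1) edge (A) (C2) edge (Y) (C1) edge (C2)
(C1) edge (U) (U) edge (C2) (D1) edge (C1) (C1) edge (D2)
(C2) edge (D3) (D2) edge (D3);
\end{tikzpicture}
\end{tabular}
\caption{Left: the classical setting. Right: a sequence of proxies. The variables $C$, $C_1$ and $C_2$ are binary and latent, and $U$ is latent with any number of states.}\label{fig:graphs}
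\end{figure}

\section{Introduction}

Suppose that we wish to estimate the effect of a binary treatment $A$ on an outcome $Y$, and that we have a causal graph and a set $Z$ of measured covariates. The graph tells us exactly when adjusting for $Z$ removes the bias \citep{Pearl2009,Shpitser2010}. Often it does not, and we must choose between two biased measures. When does the graph tell us that the adjusted one is the better?

The classical case is shown to the left in Figure \ref{fig:graphs}. There, \citet{Greenland1980} claims that adjusting for the proxy $D$ of the binary confounder $C$ removes part of the bias. \citet{OV2012} prove the claim for the effect on the treated. They also prove it for the average effect if $E[Y|A,C]$ is monotone in $C$. \citet{Pena2020} shows that this monotonicity can be verified on $D$, and that the conclusion survives in a second graph, where $D$ causes $C$. Other works allow richer confounders or proxies, mostly by adding order assumptions to the same graph \citep{OV2013,PenaEtAl2021,Sjolander2022,ZhangLee2024}. \citet{Pena2021} asks for an extension to several latent confounders.

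For other graphs, several ways in which adjustment can do harm are known. They include M-bias \citep{DingMiratrix2015}, amplification by instruments \citep{Pearl2010,Ding2017}, offsetting biases \citep{SteinerKim2016} and polytomous confounders \citep{Brenner1993}. The closest general result that we know of is by \citet{PearlPaz2010}, who characterize when two adjustment sets always have the \emph{same} bias.

In this paper, we find all the graphs and covariate sets for which Greenland's claim holds. Apart from the sets that remove the bias altogether, they are those obtained by iterating the classical case, possibly with a different binary variable at each step. There is no middle ground: for any other set, the adjusted measure can be biased while the crude one is not. The result is nonparametric, and it depends on the numbers of states only through which variables are binary. We also show that these are exactly the graphs to which the empirical test of \citet{Pena2020} extends, and that the test cannot be dispensed with in any nontrivial case.

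Section \ref{sec:sequence} states the criterion and proves it sufficient. Section \ref{sec:other} proves it necessary, which is the main work, and derives the consequences for risk differences. Section \ref{sec:discussion} discusses the scope of the results.

\section{On a Sequence of Proxies}\label{sec:sequence}

Consider a directed acyclic graph $G$ that contains the edge $A\to Y$, where $Y$ has no children. The graph includes the latent variables. The treatment takes values $a$ and $\na$, and $Y$ is discrete or continuous. Every other variable has a prescribed finite number of states, at least two. A \emph{parameterization} consists of a strictly positive table $p(V|\pa(V))$ for each $V\neq Y$, and a real-valued regression $E[Y|\pa(Y)]$. Our statements are invariant under affine maps of $Y$, so they also hold if $Y$ is required to be binary.

Let $Z$ be a set of nondescendants of $A$, with $A\notin Z$. For $W\subseteq Z$, the adjusted mean and its bias are
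\[
S_a(W)=\sum_w E[Y|a,w]\,p(w),\qquad B(W)=S_a(W)-E[Y_a],
\]
where $Y_a$ is the counterfactual outcome under $A=a$. The crude mean is $S_a(\emptyset)=E[Y|a]$.

Let $G_0$ be $G$ without the edges out of $A$, and let $\perp$ denote d-separation in $G_0$. We call $Z$ \emph{admissible} if $A\perp Y\,|\,Z$. This is the back-door criterion. Define
\[
Z^*=\{D\in Z: A\not\perp D\,|\,Z\setminus\{D\}\},
\]
the Markov boundary of \citet{PearlPaz2010}. We call a set a \emph{sequence of proxies} if it can be ordered as $D_1,\ldots,D_n$, with $n\geq0$, so that the following holds. For each $j$, there is a binary variable $C_j\notin\{A,Y,D_1,\ldots,D_j\}$ such that
\begin{equation}\label{eq:criterion}
A,\ Y \text{ and } D_j \text{ are pairwise d-separated in } G_0 \text{ by } \{C_j,D_1,\ldots,D_{j-1}\}.
\end{equation}
The variables $C_j$ may coincide or differ, and the variables $D_j$ need not be binary.

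\begin{theorem}\label{the:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $Z$ is admissible or $Z^*$ is a sequence of proxies.
\item[(b)] For every parameterization, $S_a(Z)$ lies between $E[Y|a]$ and $E[Y_a]$.
\item[(c)] For every parameterization, $|B(Z)|\leq|B(\emptyset)|$.
\item[(d)] For every parameterization, $B(\emptyset)=0$ implies $B(Z)=0$.
\end{enumerate}
\end{theorem}

Clearly, (b) implies (c) and (c) implies (d). Theorems \ref{the:sufficient} and \ref{the:necessary} below close the cycle. Their proofs use two reductions.

First, fixing $A=a$ in the tables of the children of $A$ gives a parameterization of $G_0$, and every parameterization of $G_0$ arises in this way. The new distribution agrees with the old one on the event $A=a$ and on the nondescendants of $A$, and its mean of $Y$ is $E[Y_a]$. Under the new distribution, therefore,
\begin{equation}\label{eq:bias}
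B(W)=\sum_w p(w)b(w),\qquad b(w)=E[Y|a,w]-E[Y|w]=\frac{\Cov(1_a,Y|w)}{p(a|w)},
\end{equation}
where $1_a$ is the indicator of $A=a$. We work with this distribution in the proofs of Theorems \ref{the:sufficient} and \ref{the:necessary}.

Second, we may replace $Z$ with $Z^*$, by standard properties of d-separation. Intersection gives $A\perp Z\setminus Z^*\,|\,Z^*$. Since $S_a(W)=E[1_aY/p(a|W)]$, it follows that $S_a(Z)=S_a(Z^*)$. Contraction and weak union give $(Z^*)^*=Z^*$. Composition and weak union show that if $Z^*$ is admissible, then so is $Z$.

\begin{theorem}\label{the:sufficient}
If $D_1,\ldots,D_n$ satisfy \eqref{eq:criterion}, then the biases $B(\{D_1,\ldots,D_j\})$ for $j=0,\ldots,n$ have the same sign, and their absolute values are nonincreasing in $j$. In particular, (a) implies (b).
\end{theorem}

\begin{proof}
Each step is the classical case \citep{OV2012,Sjolander2022} within a stratum. The point is that the strata cannot cancel each other.

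Fix $j$ and a value $w$ of $D_1,\ldots,D_{j-1}$, and code $C=C_j$ as 0 or 1. By \eqref{eq:criterion} and composition, $A$, $Y$ and $D_j$ are mutually independent given $C$ and $w$. Let $\pi_c=p(a|C=c,w)$, $\Delta=E[Y|C=1,w]-E[Y|C=0,w]$ and
\[
\phi(q)=\frac{q\pi_1}{q\pi_1+(1-q)\pi_0}-q.
\]
By Bayes' rule, $b(w)=\Delta\,\phi(q)$ and $b(w,d)=\Delta\,\phi(q_d)$, where $q=p(C=1|w)$ and $q_d=p(C=1|w,D_j=d)$. On $(0,1)$, the function $\phi$ is positive and concave if $\pi_1>\pi_0$, negative and convex if $\pi_1<\pi_0$, and zero otherwise. So $b(w,d)$ has the sign of $b(w)$. Since $\sum_d p(d|w)q_d=q$, Jensen's inequality gives
\[
\sum_d p(d|w)\,|b(w,d)|\leq|b(w)|.
\]
By induction on $j$, every $b(w)$ has the sign of $B(\emptyset)$. Averaging the last inequality over $w$ proves the first statement. Finally, if $Z$ is admissible, then $B(Z)=0$ by Equation \ref{eq:bias}.
\end{proof}

\begin{example}
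Consider the graph to the right in Figure \ref{fig:graphs}. Let $C_1$ be an infection, $U$ its intensity and $C_2$ liver damage. Let $D_1$ be the place of residence, $D_2$ a screening test, and $D_3$ a scan read by someone who knows the result of the test. The three covariates satisfy \eqref{eq:criterion} with the binary variables $C_1$, $C_1$ and $C_2$. So none of the three successive adjustments can increase the bias. However, $\{D_3\}$ alone is not a sequence of proxies, and adjusting for it alone can create bias.
\end{example}

\section{On Any Other Set of Covariates}\label{sec:other}

We now prove that (d) implies (a). The proof also identifies an order of the covariates that works whenever any order does.

\begin{theorem}\label{the:necessary}
Assume that (d) holds and that $Z$ is not admissible. List $Z^*$ according to any topological order of $G_0$ in which the ancestors of $\{A,Y\}$ come first. Then, this list satisfies \eqref{eq:criterion}.
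\end{theorem}

\begin{proof}
We may assume that $Z=Z^*\neq\emptyset$. We work in $G_0$, where neither $A$ nor $Y$ has children. A vertex counts as its own ancestor, and we discard the vertices that are not ancestors of $Z\cup\{A,Y\}$. Facts 1--8 show that (d) excludes five kinds of subgraphs. Facts 9--11 describe what remains.

A \emph{trek} is a path without colliders. It consists of two directed paths, possibly trivial, that leave a common vertex called its \emph{top}. A path is \emph{free} if it contains no vertex of $Z$. A \emph{spur} to a vertex $V\notin Z$ is a trek from some $D\in Z$ to $V$ that contains no other vertex of $Z$. It is \emph{inward} if its last edge points into $V$. Otherwise, it is a directed path from $V$ to $D$.

We build counterexamples on a subgraph $H$ as follows. The variables outside $H$ are independent noise. The states of each variable in $H$ are split into two nonempty classes, labelled $1$ and $-1$, where $a$ has label $1$. We specify the distribution of each label given the labels of its parents in $H$, and we draw the state uniformly within its class. We identify the variables, including $Y$, with their labels. Then, adjusting for $Z$ amounts to adjusting for the labels of $Z\cap H$. Unless otherwise stated, we use the following \emph{default rules}. A vertex without parents is a fair coin, and any other vertex equals the product of its parents. The exception is $A$, whose conditional mean is half that product. These rules produce zeros in the tables, which the first fact takes care of.

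\medskip
{\bf Fact 1}. \emph{Let $\theta$ parameterize $H$, with zeros allowed except in the table of $A$. Assume that $H$ has no trek between $A$ and $Y$, or that $B(\emptyset)$ takes both signs arbitrarily near $\theta$. Then, $B(Z)=0$ at $\theta$.}

Both $B(\emptyset)$ and $B(Z)$ are continuous near $\theta$, because $b(z)$ is bounded and strata of vanishing probability contribute nothing. If $B(Z)\neq0$ at $\theta$, then the same is true on a convex neighborhood. This neighborhood contains strictly positive parameterizations of $H$ with $B(\emptyset)\geq0$ and with $B(\emptyset)\leq0$. Some point of the segment between them contradicts (d).

\medskip
{\bf Fact 2}. \emph{If two vertices are d-connected given a set $W$, then they are joined by a path with the following properties. Its noncolliders are outside $W$. Each collider has a \emph{tail}, i.e.\ a possibly trivial directed path that ends at its first vertex in $W$. The tails are disjoint, and each meets the path only at its collider.}

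This is standard \citep{GeigerPearl1990,Meek1995}. Take a d-connecting path with the fewest colliders, and any tails. If a tail meets the path again, reroute the path along the tail up to the first such vertex $X$. This removes a collider. If it makes $X$ a new collider, then the discarded segment contained a further collider, by acyclicity. If two tails meet, reroute the path through a first meeting point, which replaces at least two colliders with one. In both cases, we obtain a d-connecting path with fewer colliders.

\medskip
{\bf Fact 3} (M-bias). \emph{Every subgraph in which $A$ and $Y$ are d-connected given $Z$ contains a free trek between them.}

Let $H$ be the tree given by Fact 2, and assume that its path has $r\geq1$ colliders. Let $X_0,\ldots,X_r$ be the parentless vertices of $H$, listed from $A$ to $Y$. Use the default rules, except that $E[X_r]=1/2$. Then, $Y=X_r$, and the labels of $Z\cap H$ are the products $X_{i-1}X_i$. These are independent fair coins, and they are independent of $Y$. If $Q$ denotes their product, then $E[A|Y,Z]=QY/2$. Hence,
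\begin{equation}\label{eq:tenth}
E[Y|a,Z]=\frac{1/2+Q/2}{1+Q/4},\qquad B(Z)=\frac12\cdot\frac45-\frac12=-\frac1{10}.
\end{equation}
Since $H$ has no trek between $A$ and $Y$, this contradicts Fact 1. So $r=0$.

\medskip
In particular, $G_0$ has a free trek $\tau$ between $A$ and $Y$. Let $R$ be its top. The other vertices of $\tau$ form its \emph{$A$-side} and its \emph{$Y$-side}, which contain $A$ and $Y$, respectively. We write $\tau[U,V]$ for the segment between $U$ and $V$. A \emph{spur of $\tau$} is a spur that meets $\tau$ exactly at its last vertex.

\medskip
{\bf Fact 4} (instruments). \emph{No inward spur of $\tau$ ends on the $A$-side.}

Let $\sigma$ be such a spur, from $D$ and with top $Q$. Use the default rules on $\tau\cup\sigma$, except that $E[R]=1/2$. Then, $Y=R$, $D=Q$ and $E[A|Y,Z]=QY/2$, so Equation \ref{eq:tenth} holds again. If we vary $E[Q]$ around zero, then $\Cov(A,Y)=3E[Q]/8$ changes sign. This contradicts Fact 1.

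\medskip
From now on, let $\tau$ be a free trek with the shortest possible $Y$-side. Then, \emph{no vertex on the $Y$-side is an ancestor of $A$}. Otherwise, let $U$ be the one closest to $Y$, and follow a directed path from $U$ towards $A$ until it meets $\tau$ again. It does so on the $A$-side, by acyclicity and the choice of $U$. If this piece contains a vertex of $Z$, then it contains a spur that contradicts Fact 4. If not, it yields a free trek with top $U$ and a shorter $Y$-side.

\medskip
{\bf Fact 5}. \emph{The map $z\mapsto p(a|z)$ is injective for a dense set of parameterizations. If it is injective and $B(\emptyset)=0$, then $\Cov(A,Y|z)=0$ for all $z$.}

Let $z\neq z'$, and let $Z'\subseteq Z$ be the set of variables on which they differ. Take $D\in Z'$. As $Z=Z^*$, Fact 2 gives a path from $A$ to $D$ with tails into $Z\setminus\{D\}$. If some tail ends in $Z'$, then cut the path at the first such collider and let it continue along that tail instead. We obtain a tree $H$ whose only vertex in $Z'$ is the end of the path. Label the states of this vertex so that $z$ and $z'$ get different labels. Under the default rules, the labels of $Z\cap H$ are independent fair coins, and $E[A|Z]$ is half their product. So the polynomial $p(a,z)p(z')-p(a,z')p(z)$ is not identically zero. This proves the first statement.

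For the second, replace $p(a|\pa(A))$ with $(p(a|\pa(A))+\kappa)/(1+\kappa)$, where $\kappa\geq0$. This leaves the distribution of the other variables unchanged, and it preserves $\Cov(A,Y)=0$. By (d) and Equation \ref{eq:bias}, the original parameterization satisfies
\[
\sum_z \frac{p(z)\Cov(1_a,Y|z)}{p(a|z)+\kappa}=0\quad\text{for all }\kappa\geq0.
\]
The poles in $\kappa$ are distinct, so every numerator is zero.

\medskip
{\bf Fact 6} (effect modifiers). \emph{No inward spur of $\tau$ ends on the $Y$-side.}

Let $\sigma$ be such a spur, from $D$ to $V$ and with top $Q$.

Assume first that $V$ is not an ancestor of $Z$. Let $U$ and $X$ be the parents of $V$ on $\tau$ and $\sigma$, respectively. On $\tau\cup\sigma$, let $R$ and $Q$ be fair coins, let each vertex with one parent have half that parent as its conditional mean, and let $E[V|U,X]=U(X+\lambda)/2$. There are constants $k>0$ and $0<\gamma\leq1$ such that $E[X|D]=\gamma D$ and
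\[
\Cov(A,Y)=k\lambda,\qquad \Cov(A,Y|Z)=k(\gamma D+\lambda).
\]
Restrict $\lambda$ to $[-\gamma/2,\gamma/2]$. Then, the tables are strictly positive, the conditional covariances are bounded away from zero, and $\Cov(A,Y)$ has opposite signs at the two ends of the interval. These properties survive a small perturbation, in $G_0$, of the tables of the ancestors of $Z\cup\{A\}$. By Fact 5, the perturbation can be chosen to make $p(a|z)$ injective. Since $V$ is not among those ancestors, $p(a|z)$ does not depend on $\lambda$. Choosing $\lambda$ so that $\Cov(A,Y)=0$ contradicts Fact 5.

Assume now that $V$ is an ancestor of $Z$. Let $U$ be the last ancestor of $Z$ on $\tau[V,Y]$, and let $\rho$ be a directed path from $U$ that ends at its first vertex $D'\in Z$. The path $\rho$ meets $\tau$ only at $U$. This follows from acyclicity, the choice of $U$, and the fact that $U$ is not an ancestor of $A$. The default rules on $\tau\cup\sigma$ give $D=Q$, $U=Y=RQ$ and $p(a|R)=(2+R)/4$. Moreover, $\Cov(A,Y)$ changes sign when $E[Q]$ varies around zero. By Fact 1, it suffices to obtain $B(Z)\neq0$.

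Suppose that $\rho$ does not meet $\sigma$ after $U$. Add $\rho$ to the subgraph. Let $D'=1$ with probability $1/2$ if its parent is $1$, and with probability zero otherwise. The strata with $D'=1$ determine $Y$, so they contribute no bias. The two strata with $D'=-1$ have probability $3/8$ each. In the one with $Q=1$, the means of $R$ with and without conditioning on $a$ are $1/5$ and $-1/3$. In the one with $Q=-1$, they are $5/7$ and $1/3$. Hence,
\[
B(Z)=\frac38\Big(\frac15+\frac13\Big)-\frac38\Big(\frac57-\frac13\Big)=\frac2{35}.
\]

Otherwise, let $X$ be the first vertex of $\rho$ after $U$ that is on $\sigma$, and add $\rho$ only up to $X$. By acyclicity, $X$ is on the directed path from $Q$ to $D$, and $X\neq Q$. Let $X=1$ exactly when both its parents are $1$. Then, $D$ is the only vertex of $Z$ in the subgraph, and $D=1$ exactly when $R=Q=1$. Since $E[Y]=0$,
\[
B(Z)=\frac14\cdot1+\frac34\cdot\Big(-\frac35\Big)=-\frac15.
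\]

\medskip
We call a vertex of $\tau$ \emph{measured} if a spur of $\tau$ ends there. By Facts 4 and 6, such a spur can be inward only if it ends at $R$. In particular, $A$ and $Y$ are not measured.

The next two facts use strictly positive tables on a subgraph $H$ with $Z\cap H=\{D\}$ and $E[A]=E[Y]=E[AY]=0$. In this situation, $B(\emptyset)=0$ and
\[
B(Z)=\big(p(D=1)-p(D=1|a)\big)\big(E[Y|a,D=1]-E[Y|a,D=-1]\big).
\]
Moreover, $\Cov(Y,D|a)=E[YD]+E[AYD]$. So (d) is contradicted if
\begin{equation}\label{eq:single}
E[AD]\neq0\quad\text{and}\quad E[YD]+E[AYD]\neq0.
\end{equation}

\medskip
{\bf Fact 7} (polytomous confounders). \emph{Every measured vertex is binary.}

Let $\sigma$ be a spur of $\tau$ from $D$ to a vertex $C$ with at least three states. No vertex of the tree $H=\tau\cup\sigma$ has two parents. Therefore, $H$ represents the same distributions as the tree with all its edges directed away from $C$, and we parameterize the latter. Let $C$ be uniform on its states. Choose nonzero functions $f$ and $g$ of the state of $C$ with $E[f]=E[g]=E[fg]=0$, which is possible with three or more states. Give the neighbors of $C$ towards $A$, $Y$ and $D$ the conditional means $\epsilon f$, $\epsilon g$ and $\epsilon(f+g)$. Give every further vertex half its predecessor as conditional mean. Then, $E[A]=E[Y]=E[AY]=0$. Moreover, $E[AD]$ and $E[YD]$ are positive multiples of $\epsilon^2$, whereas $E[AYD]=O(\epsilon^3)$. So \eqref{eq:single} holds for small $\epsilon>0$.

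\medskip
An \emph{ear} is a free trek between two distinct vertices of $\tau$ that shares no edge and no inner vertex with $\tau$. Its \emph{detour} is the path from $A$ to $Y$ obtained by substituting the ear for the segment of $\tau$ between its ends.

\medskip
{\bf Fact 8} (offsetting biases). \emph{The following configuration does not occur. An ear $\eta$ has ends $U$ and $V$, and its detour is a trek. A spur $\sigma$ from $D$ to $X$ meets $\tau\cup\eta$ only at $X$. The graph $H=\tau\cup\eta\cup\sigma$ has treks from $D$ to both $A$ and $Y$. Finally, either (i) $X$ is an inner vertex of $\eta$ or of $\tau[U,V]$, or (ii) $X=R$ and both $\sigma$ and $\eta$ point into $R$.}

Give the edges of $H$ nonzero weights in $(-1/3,1/3)$, and let the conditional mean of each vertex be the weighted sum of its parents. The distribution is invariant under a simultaneous change of all signs. Hence, all the means vanish and $E[AYD]=0$. Call the product of the weights along a path its weight. As every variable has square one, induction along a topological order gives the rule of \citet{Wright1921}: the covariance of two vertices is the total weight of the treks between them.

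Choose the weights so that $\tau[U,V]$ and $\eta$ have weights $\omega>0$ and $-\omega$. The treks between $A$ and $Y$ are $\tau$ and the detour, so $E[AY]=0$. In case (ii), there is exactly one trek from $D$ to each of $A$ and $Y$. In case (i), there are two paths from $D$ to $A$, which differ only in their route around the cycle of $H$. One route is a proper part of $\eta$ or of $\tau[U,V]$, and has absolute weight greater than $\omega$. The other route properly contains the opposite arc, and has absolute weight smaller than $\omega$. At least one of the two paths is a trek, and they cannot cancel. The same holds for $Y$. So \eqref{eq:single} holds in both cases.

\medskip
We now describe the graph around $\tau$ by means of three sets of vertices outside $\tau$:
\begin{itemize}
\item $I$ contains those with a directed path that first meets $\tau$ at a vertex other than $R$.
\item $J$ contains those with a directed path to $Z$ that avoids $\tau$. In particular, $Z\subseteq J$.
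\item $K$ contains the ancestors of $R$ other than $R$.
\end{itemize}
Every vertex outside $\tau$ belongs to at least one of these sets. Each set contains those parents of its members that are outside $\tau$. No vertex of $K\cup\{R\}$ has a parent on $\tau$.

Note that if a vertex of $J$ has a directed path that first meets $\tau$ at $V$, then $\tau$ has an inward spur to $V$. Indeed, if that path contains vertices of $Z$, start at the last of them. If not, take also a directed path that avoids $\tau$ and ends at its first vertex in $Z$, and use the last common vertex of the two paths as the top.

\medskip
{\bf Fact 9}. \emph{The sets $I$ and $J$ are disjoint, and $K$ does not meet both.}

The first statement follows from the previous note and Facts 4 and 6. Assume that $K$ meets both sets. A vertex of $K\cap I$ has directed paths outside $\tau$ to $R$ and to some other vertex $V$ of $\tau$. Their last common vertex $Q\in I$ is the top of a trek $\eta$ that points into both $R$ and $V$. No vertex of $\eta$ is in $J$, since otherwise $Q\in J$. So $\eta$ is an ear, and its detour is a trek with top $Q$.

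A vertex of $K\cap J$ gives an inward spur of $\tau$ from some $D$ to $R$. Follow it from $D$ until it first meets $\eta$, at $X$, and call this piece $\sigma$. The vertices from $D$ to the top of the spur are in $J$, so $X$ comes after the top and $\sigma$ points into $X$. Moreover, $X\notin I$, since otherwise the top of the spur would be in $I\cap J$. So $X$ is on the directed part of $\eta$ from $Q$ to $R$. Continuing from $X$ to $R$ and then along $\tau$ gives treks from $D$ to $A$ and to $Y$. This contradicts Fact 8.

\medskip
If $K$ meets $J$, we say that $R$ is \emph{driven}, and we put $I'=I$ and $J'=J\cup K$. Otherwise, we put $I'=I\cup K$ and $J'=J$. Then, $I'$ and $J'$ partition the vertices outside $\tau$. No edge joins them, because each contains the parents outside $\tau$ of its members. An edge from $J'$ into $\tau$ can only end at $R$, and only if $R$ is driven.

Recall that the \emph{family} of a vertex consists of the vertex and its parents, and that the \emph{moral graph} joins any two vertices in a common family. Two vertices are d-separated by $W$ if and only if $W$ separates them in the moral graph of the ancestors of $W$ and the two vertices \citep{Lauritzen1990}. Let $G_1$ be the subgraph induced by the vertices of $\tau$ and $I'$, and let $M_1$ be its moral graph. Note that $G_1$ has no vertex of $Z$.

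\medskip
{\bf Fact 10}. \emph{Every measured vertex $C$ separates $A$ from $Y$ in $M_1$.}

Every vertex of $G_1$ is an ancestor of $A$ or $Y$ in $G_1$. So it suffices to show that $C$ d-separates $A$ and $Y$ in $G_1$. Let $\sigma$ be a spur of $\tau$ to $C$. If $\sigma$ is inward, then $C=R$ is driven and has no parent in $G_1$. Whether or not it is inward, all its vertices except $C$ are in $J'$.

Assume that $A$ and $Y$ are d-connected given $C$ in $G_1$. By Fact 2, $G_1$ has either a path from $A$ to $Y$ with exactly one collider and a tail to $C$, or a trek from $A$ to $Y$ that avoids $C$. In the first case, $C$ has a parent in $G_1$, so $\sigma$ is directed away from $C$. The path, its tail and $\sigma$ form a tree that contradicts Fact 3.

In the second case, the trek has two consecutive visits $U$ and $V$ to $\tau$ that lie on opposite sides of $C$. The piece between them is an ear. If its detour is a trek, then Fact 8 is contradicted with $X=C$. If not, then $U$ and $V$ are both on the $A$-side or both on the $Y$-side, and the one nearer to $R$ is the only collider of the detour. The segment of $\tau$ from it to $C$ is a tail, so we are back in the first case.

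\medskip
Call a family \emph{outer} if it is the family of a vertex of $J'$, or the family of $R$ when $R$ is driven. Let $M_2$ join any two vertices in a common outer family. Every other family is contained in $G_1$, so the moral graph of $G_0$ is $M_1\cup M_2$. The graphs $M_1$ and $M_2$ share only vertices of $\tau$.

A vertex of $\tau$ with a neighbor in $M_2$ is either a parent of a vertex of $J$, or it is $R$ and driven. In both cases, it is measured. There is at least one such vertex, because $Z=Z^*\neq\emptyset$ implies that $M_1\cup M_2$ connects $Z$ to $A$.

\medskip
{\bf Fact 11}. \emph{No free path in $M_2$ joins two distinct vertices of $\tau$.}

Assume that a free path joins $C$ and $C'$, where $C$ is nearer to $A$ on $\tau$. Let $H$ consist of $\tau$ and all the edges of $G_0$ with an end in $J'$, minus one edge of $\tau[C,C']$. In $H$, the vertices of $\tau$ other than $R$ have no parents except along $\tau$. So one of $A$ and $Y$ has all its ancestors in the piece of $\tau$ below the deleted edge, while the other has no ancestor there. Hence, $H$ has no trek between $A$ and $Y$.

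On the other hand, $R$ and all the vertices of $J'$ are ancestors of $Z\cup\{A,Y\}$ in $H$. So are $C$ and $C'$, and therefore all the vertices of the treks $\tau[A,C]$ and $\tau[C',Y]$. These two treks and the assumed path connect $A$ to $Y$ in the moral graph of those ancestors, and they avoid $Z$. So $A$ and $Y$ are d-connected given $Z$ in $H$, which contradicts Fact 3.

\medskip
We can now verify \eqref{eq:criterion}. Fix $j$, and let $W=\{D_1,\ldots,D_{j-1}\}$. Let $N$ be the set of ancestors of $W\cup\{A,Y,D_j\}$. It contains $\tau$, $I$ and $K$. Its moral graph is $M_1\cup M_2'$, where $M_2'\subseteq M_2$ is formed by the outer families of the vertices in $N$. We claim that
\begin{equation}\label{eq:nopath}
\text{no path in } M_2' \text{ that avoids } W \text{ joins two distinct vertices of } \tau.
\end{equation}
If $D_j$ is an ancestor of $A$ or $Y$, then so is every member of $W$, and $N$ consists of $\tau$, $I$ and $K$. In this case, the edges of $M_2'$ touch $\tau$ only at $R$, and \eqref{eq:nopath} holds. Otherwise, $D_j$ is the last vertex of $N$ in the topological order. Then, $N\cap Z=W\cup\{D_j\}$, and the neighbors of $D_j$ in $M_2'$ are its parents, which are pairwise adjacent. A path violating \eqref{eq:nopath} could thus be shortened to avoid $D_j$ too, contrary to Fact 11.

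By \eqref{eq:nopath}, the component of $D_j$ in $M_2'$ minus $W$ contains at most one vertex of $\tau$. Let $C_j$ be that vertex, or any measured vertex if there is none. Then, $C_j$ is measured, and it is binary by Fact 7. By construction, $W\cup\{C_j\}$ separates $D_j$ from $A$ and $Y$ in $M_1\cup M_2'$. By \eqref{eq:nopath} again, a path from $A$ to $Y$ in this graph that avoids $W$ lies in $M_1$. So it contains $C_j$, by Fact 10. Since $N$ is closed under taking ancestors and contains $C_j$, these separations imply \eqref{eq:criterion}.
\end{proof}

This completes the proof of Theorem \ref{the:main}.

\begin{corollary}
Statement (a) can be decided with $O(|Z|\,m)$ d-separation tests, where $m$ is the number of vertices of $G$. If (a) fails, then for every $k>0$ there is a nonempty open set of parameterizations with $|B(Z)|>k\,|B(\emptyset)|$.
\end{corollary}

\begin{proof}
Test admissibility, compute $Z^*$, order it as in Theorem \ref{the:necessary}, and try every binary variable for every $j$. For the second statement, take a small neighborhood of a parameterization that violates (d).
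\end{proof}

So the failure does not depend on an exact cancellation, and assuming faithfulness does not prevent it.

\subsection{Monotonicity}

We turn to the three risk differences
\begin{align*}
RD_{true}&=E[Y_a]-E[Y_{\na}],\\
RD_{obs}&=S_a(Z)-S_{\na}(Z),\\
RD_{crude}&=E[Y|a]-E[Y|\na].
\end{align*}
Let $\delta_a=E[Y|a]-S_a(Z)$ and $\delta_{\na}=S_{\na}(Z)-E[Y|\na]$, so that $RD_{crude}-RD_{obs}=\delta_a+\delta_{\na}$. We call a parameterization \emph{concordant} if $\delta_a\delta_{\na}>0$. This is a property of the observed distribution $p(A,Z,Y)$. If $Z$ consists of one binary variable $D$, then
\begin{align*}
\delta_a&=(p(d|a)-p(d))(E[Y|a,d]-E[Y|a,\nd]),\\
\delta_{\na}&=(p(d)-p(d|\na))(E[Y|\na,d]-E[Y|\na,\nd]).
\end{align*}
In that case, concordance means that $A$ and $D$ are dependent and $E[Y|A,D]$ is strictly monotone in $D$. This is the strict form of the condition of \citet{Pena2020}. The next theorem identifies all the graphs where such a test is valid.

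\begin{theorem}\label{the:concordant}
$RD_{obs}$ lies between $RD_{true}$ and $RD_{crude}$ for every concordant parameterization if and only if (a) holds.
\end{theorem}

\begin{proof}
Let $r_a=S_a(Z)-E[Y_a]$ and $r_{\na}=E[Y_{\na}]-S_{\na}(Z)$. Then, $RD_{obs}$ lies between the other two measures if and only if $(\delta_a+\delta_{\na})(r_a+r_{\na})\geq0$. Statement (a) does not distinguish $a$ from $\na$, so Theorem \ref{the:main} applies to both.

If (a) holds, then $\delta_ar_a\geq0$ and $\delta_{\na}r_{\na}\geq0$. Concordance then gives the required inequality.

If (a) fails, then some parameterization has $\delta_a=-r_a\neq0$. So $\delta_ar_a<0$ on a nonempty open set. Likewise, the rational function $\delta_{\na}$ is not identically zero, so it is nonzero at some point of that set. At this point, multiply the regression $E[Y|\pa(Y)]$ by $\epsilon$ wherever $A=\na$. This multiplies $\delta_{\na}$ and $r_{\na}$ by $\epsilon$, and it leaves $\delta_a$ and $r_a$ unchanged. For small $\epsilon$ of the appropriate sign, the parameterization is concordant and $(\delta_a+\delta_{\na})(r_a+r_{\na})<0$.
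\end{proof}

\subsection{Nonmonotonicity}

\citet{OV2012} show that some condition is needed for the risk difference in the classical case. The same is true in every graph, unless the adjustment removes all the bias or changes nothing.

\begin{theorem}
$RD_{obs}$ lies between $RD_{true}$ and $RD_{crude}$ for every parameterization if and only if $Z$ is admissible or $Z^*=\emptyset$.
\end{theorem}

\begin{proof}
In these two cases, $RD_{obs}$ equals $RD_{true}$ and $RD_{crude}$, respectively. Assume that neither holds. If (a) fails, apply Theorem \ref{the:concordant}. If (a) holds, replace $Z$ with $Z^*$. The proof of Theorem \ref{the:necessary} gives a free trek $\tau$ and a spur $\sigma$ of $\tau$ from some $D$ to some $C$.

Direct the tree $\tau\cup\sigma$ away from $C$ as in Fact 7, and use the default rules with two changes. Let $D=1$ with probability $1/2$ if its predecessor is $1$, and with probability zero otherwise. Using the edge $A\to Y$, let $Y$ be the product of $A$ and its parent on $\tau$, so that $Y=AC$. Then, $RD_{true}=RD_{crude}=0$, whereas
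\[
RD_{obs}=\Big(\frac14+\frac34\cdot\frac15\Big)+\Big(\frac14-\frac34\cdot\frac57\Big)=\frac4{35}.
\]
By continuity, $RD_{obs}$ stays outside the interval for nearby strictly positive parameterizations.
\end{proof}

\subsection{Bounds}

Under (a), the direction in which the adjustment moves an estimate reveals the direction of the remaining bias. By (b), $S_a(Z)$ is an upper bound of $E[Y_a]$ if $S_a(Z)<E[Y|a]$, and a lower bound if $S_a(Z)>E[Y|a]$. If (a) fails, then this reasoning is wrong for some parameterization.

The same holds for the effect on the treated, without concordance. Indeed, for $W=\emptyset$ and $W=Z$,
\[
\sum_w E[Y|\na,w]\,p(w|a)-E[Y_{\na}|a]=\frac{S_{\na}(W)-E[Y_{\na}]}{p(a)}.
\]
So the adjusted effect on the treated always lies between the crude and the true ones if and only if (a) holds.

Finally, let $X$ be a set of baseline covariates that is disjoint from $Z\cup\{A,Y\}$ and contains the parents of its members. Conditioning on $X=x$ gives a parameterization of the graph with $X$ deleted, and every such parameterization arises. Therefore, our criterion applied to that graph is necessary and sufficient for the corresponding guarantees within the strata of $X$.

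\section{Discussion}\label{sec:discussion}

The back-door criterion tells us when adjustment removes bias. We have given the corresponding complete criterion for when adjustment cannot increase it. The criterion covers several latent confounders in series, proxies and drivers of each, and proxies that influence one another. It also shows that the binary confounder of \citet{Greenland1980} is essential. If no variable other than $A$ and $Y$ is binary, then an inadmissible set is safe only if it never changes the estimate. Likewise, the graph alone gives no guarantee for two latent confounders in parallel with one proxy each.

Statement (d) asks what follows from an independence that the graph does not entail. \citet{Drton2024} study questions of this kind for Gaussian models. Our counterexamples also use interactions and the numbers of states, which have no counterpart there.

We have considered only nondescendants of the treatment, and we have compared the adjusted measure only with the crude one. Theorem \ref{the:sufficient} orders the initial segments of a sequence of proxies, but we have not characterized the nonparametric order between two arbitrary adjustment sets. Nor have we proved necessity within the strata of covariates that have latent parents.

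\end{document}
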